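\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Regret Bound\\ for Dual Averaging on a Continuum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krichene showed that dual averaging with a strongly convex Csisz\'ar divergence of growth $\Ocal(z^{1+\epsilon})$ has per-round regret $\Ocal(t^{-1/(2+n\epsilon)})$ against Lipschitz losses on a uniformly fat subset of $\Rbb^n$. We prove this theorem by one induction, followed by the substitution of one density. The proof uses no conjugate function, no regret decomposition and no separate stability lemma. We also correct one constant in the original statement, and show by example that the correction is necessary.
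\end{abstract}

%==========================================================
\section{Introduction}

Let $S\subset\Rbb^n$ be a compact set of positive volume and diameter $D(S)$, and let $\lambda$ be the uniform probability measure on $S$. In round $t\ge1$, a decision maker picks a density $x^{(t)}$ in
\[
\Xcal=\Bigl\{x\in L^2(S): x\ge 0,\ \int_S x\,d\lambda=1\Bigr\},
\]
observes an $L$-Lipschitz function $\ell^{(t)}:S\to\Rbb_+$, and pays $\ip{\ell^{(t)}}{x^{(t)}}=\int_S \ell^{(t)}x^{(t)}\,d\lambda$. With $L^{(t)}=\sum_{\tau=1}^t\ell^{(\tau)}$, the regret is
\[
R^{(t)}=\sum_{\tau=1}^t\ip{\ell^{(\tau)}}{x^{(\tau)}}-\min_{s\in S}L^{(t)}(s).
\]
It dominates the regret against any fixed density.

Krichene, Balandat, Tomlin and Bayen~\cite{hedge} bounded the regret of the Hedge algorithm on uniformly fat sets. Their argument shrinks a convex set toward the best point, as Blum and Kalai~\cite{blum} and Hazan, Agarwal and Kale~\cite{hazan} had done. In~\cite[Theorem~3]{krichene}, Krichene extended the result to Nesterov's dual averaging method~\cite{nesterov}, with regularizers built from the $\omega$-potentials of Audibert, Bubeck and Lugosi~\cite{audibert}. That proof shows that the conjugate of the regularizer is smooth, and differentiates a dual potential with respect to the learning rate. The later treatments of Balandat et al.~\cite{balandat} and H\'eliou et al.~\cite{heliou} also rest on conjugate duality.

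The shortest earlier route that we know goes through the general theory of follow-the-regularized-leader, as developed by McMahan~\cite{mcmahan}, Joulani, Gy\"orgy and Szepesv\'ari~\cite{joulani}, and Orabona~\cite{orabona}. Alquier~\cite{alquier} and Negrea et al.~\cite{negrea} adapt this theory to Csisz\'ar divergences. On this route one first decomposes the regret into terms involving both $x^{(t)}$ and $x^{(t+1)}$, and then estimates those terms. Table~\ref{table} compares the approaches.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|p{0.64\textwidth}|}
\hline
Approach & Steps leading to the bound against a fixed density\\
\hline
Duality \cite{krichene} & Gradient of the conjugate; smoothness of the conjugate; monotonicity of a potential in the learning rate; summation\\
\hline
Regularized leader \cite{mcmahan,joulani,orabona} & Regret decomposition; estimate of the terms involving the next iterate; summation\\
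\hline
This article & Induction on the bound itself, applied at the current iterate\\
\hline
\end{tabular}
\caption{Three ways to bound the regret of dual averaging.}
\label{table}
\end{table}

In this article, we observe that a density has no regret against itself in the round in which it is played. The desired bound therefore serves as its own induction hypothesis. Inductions of this kind are classical: see the be-the-leader argument of Kalai and Vempala~\cite{kalai} and, closest to ours, the relaxed estimate sequences of Nesterov and Shikhman~\cite{shikhman}. We claim neither this device nor the shrinking argument as new. Our contribution is to reduce the proof of Krichene's theorem to these two steps.

Section~\ref{sec:da} contains the induction (Lemma~\ref{lem}), and Section~\ref{sec:fat} the substitution (Theorem~\ref{thm}). Together they form the whole proof. Section~\ref{sec:entropy} treats the entropy and justifies the corrected constant, and Section~\ref{sec:conclusion} concludes.

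%==========================================================
\section{Dual averaging on densities}
\label{sec:da}

Let $\psi:\Xcal\to[0,\infty]$ be convex and not identically infinite. Given positive learning rates $(\eta_t)$, dual averaging plays
\begin{equation}
\label{eq:update}
x^{(t)}=\argmin_{x\in\Xcal}F_t(x),\qquad F_t(x)=\ip{L^{(t-1)}}{x}+\frac{\psi(x)}{\eta_t}.
\end{equation}
Let $\|\cdot\|$ be any norm on $L^2(S)$, with dual norm $\|\cdot\|_*$. We call $\psi$ \emph{$\sigma$-strongly convex} if, wherever $\psi(x)$ and $\psi(y)$ are finite,
\begin{equation}
\label{eq:sc}
\psi(x)-\psi(y)-\psi'(y;x-y)\ge\frac{\sigma}{2}\|x-y\|^2 .
\end{equation}
As in~\cite{joulani}, $\psi'(y;x-y)$ is the one-sided directional derivative, which equals $\ip{\nabla\psi(y)}{x-y}$ when the gradient exists.\footnote{In~\cite{krichene}, $\sigma$ is written $\ell_\psi$, and \eqref{eq:sc} is imposed at interior points $y$, although $\Xcal$ has empty interior in $L^2(S)$. Proposition~\ref{prop} shows that Theorem~\ref{thm} holds even if \eqref{eq:sc} is assumed only for densities bounded away from $0$ and $\infty$. It also shows that the iterates exist.}

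\begin{lemma}[Regret Against a Fixed Density]
\label{lem}
Let $\psi$ be $\sigma$-strongly convex, let $\|\ell^{(t)}\|_*\le M$ for all $t$, and let $(\eta_t)$ be non-increasing. Then for all $t\ge1$ and all $x\in\Xcal$ with $\psi(x)<\infty$,
\[
\Phi_t(x):=\sum_{\tau=1}^t\ip{\ell^{(\tau)}}{x^{(\tau)}-x}-\frac{\psi(x)}{\eta_t}\ \le\ \frac{M^2}{2\sigma}\sum_{\tau=1}^t\eta_\tau .
\]
\end{lemma}

\begin{proof}
Write $y=x^{(t)}$. Since $y$ minimizes $F_t$, we have $F_t'(y;x-y)\ge0$, so \eqref{eq:sc} gives
\begin{equation}
\label{eq:growth}
F_t(x)-F_t(y)\ge\frac{\sigma}{2\eta_t}\|x-y\|^2 .
\end{equation}
Hence
\[
\Phi_t(x)-\Phi_t(y)=\ip{\ell^{(t)}}{y-x}-\bigl(F_t(x)-F_t(y)\bigr)
\le M\|x-y\|-\frac{\sigma}{2\eta_t}\|x-y\|^2\le\frac{M^2\eta_t}{2\sigma}.
\]
Set $\Phi_0=0$. The $t$-th summand of $\Phi_t(y)$ is zero, $\psi\ge0$, and $(\eta_t)$ is non-increasing, so $\Phi_t(y)\le\Phi_{t-1}(y)$. The claim follows by induction on $t$.
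\end{proof}

%==========================================================
\section{Regret with $\omega$-potentials on uniformly fat sets}
\label{sec:fat}

\subsection{Potentials and feasible sets}

We use the definitions of~\cite{krichene,hedge}, and write $z_+=\max(z,0)$.

\begin{definition}
Let $-\infty\le\omega\le0$ and $-\infty<a\le\infty$. An \emph{$\omega$-potential} is an increasing $C^1$ diffeomorphism $\phi$ from $(-\infty,a)$ onto $(\omega,\infty)$ for which $\int_0^1\phi^{-1}$ converges. Its \emph{Csisz\'ar divergence} is
\[
\psi(x)=\int_S f(x(s))\,\lambda(ds),\qquad\text{where}\quad f(z)=\int_1^z\phi^{-1}(u)\,du\quad(z\ge0).
\]
\end{definition}

The function $f$ is continuous and strictly convex, and $f(1)=0$. Thus $\psi$ is convex, and $\psi\ge0$ by Jensen's inequality.

\begin{definition}
For $v>0$, the set $S$ is \emph{$v$-uniformly fat} if each of its points lies in a convex set $K\subset S$ with $\lambda(K)\ge v$.
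\end{definition}

\subsection{Regret analysis}

\begin{theorem}[Theorem 3 of \cite{krichene}, with corrected constant]
\label{thm}
Let $S$ be $v$-uniformly fat, and let the losses be $L$-Lipschitz with $\|\ell^{(t)}\|_*\le M$. Let $\psi$ be the Csisz\'ar divergence of an $\omega$-potential. Assume that $\psi$ is $\sigma$-strongly convex, and that $f(z)\le Cz^{1+\epsilon}$ for all $z\ge1$, where $C,\epsilon>0$. If $\eta_t=\theta t^{-\alpha}$ with $\theta>0$ and $0\le\alpha<1$, then for all $t\ge1$,
\begin{equation}
\label{eq:main}
\frac{R^{(t)}}{t}\le\frac{M^2\theta}{2\sigma(1-\alpha)}\,t^{-\alpha}+\bigl(LD(S)+\Gamma\bigr)\,t^{-\frac{1-\alpha}{1+n\epsilon}},
\qquad \Gamma=\frac{Cv^{-\epsilon}+f(0)_+}{\theta}.
\end{equation}
In particular, $\alpha=\frac1{2+n\epsilon}$ balances the exponents and gives $R^{(t)}/t=\Ocal\bigl(t^{-\frac1{2+n\epsilon}}\bigr)$.
\end{theorem}

\begin{proof}
Let $s^\star$ minimize $L^{(t)}$, and let $K\subset S$ be convex with $s^\star\in K$ and $\lambda(K)\ge v$. For $0<d\le1$, the set $A=s^\star+d(K-s^\star)$ lies in $K$ and has measure $m\ge vd^n$. By the Lipschitz condition, $L^{(t)}\le L^{(t)}(s^\star)+tLD(S)d$ on $A$. Apply Lemma~\ref{lem} to $x=1_A/m$, for which $\psi(x)=mf(1/m)+(1-m)f(0)$. This gives
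\begin{equation}
\label{eq:general}
\frac{R^{(t)}}{t}\le\frac{M^2}{2\sigma t}\sum_{\tau=1}^t\eta_\tau+LD(S)\,d+\frac{mf(1/m)+f(0)_+}{t\eta_t}.
\end{equation}
Take $d=t^{-\frac{1-\alpha}{1+n\epsilon}}$, so that $t\eta_t=\theta d^{-1-n\epsilon}$. Since $mf(1/m)\le Cm^{-\epsilon}\le Cv^{-\epsilon}d^{-n\epsilon}$ and $d^{-n\epsilon}\ge1$, the last term of \eqref{eq:general} is at most $\Gamma d$. Finally, $\sum_{\tau=1}^t\eta_\tau\le\theta\int_0^t u^{-\alpha}du=\theta t^{1-\alpha}/(1-\alpha)$.
\end{proof}

In place of $\Gamma$, the statement in~\cite{krichene} has $Cv^{\epsilon}$, and the last line of its proof has $Cv^{-\epsilon}$. Every example of a potential in that paper has $f(0)\le0$, in which case $\Gamma\le Cv^{-\epsilon}$ for $\theta\ge1$. In general, neither printed constant is valid, as Example~\ref{ex} shows. The exponents and all other constants are unchanged.

Inequality \eqref{eq:general} also gives the logarithmic variant \cite[Theorem~3.1]{krichene}, here with $\epsilon=0$ allowed. Monotonicity of the learning rates is used tacitly in~\cite{krichene}; we state it.

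\begin{corollary}
\label{cor}
In Theorem~\ref{thm}, replace the growth condition by $f(z)=\Ocal(z^{1+\epsilon}(\ln z)^\nu)$ as $z\to\infty$, where $\epsilon,\nu\ge0$. Let $\alpha=\frac1{2+n\epsilon}$, and let $\eta_t=\Theta((\ln t)^{\nu/2}t^{-\alpha})$ be eventually non-increasing. Then $R^{(t)}/t=\Ocal((\ln t)^{\nu/2}t^{-\alpha})$.
\end{corollary}

\begin{proof}
If $(\eta_t)$ is non-increasing from $t_0$ on, start the induction of Lemma~\ref{lem} from the trivial bound $\Phi_{t_0}\le t_0LD(S)$. This adds $\Ocal(1/t)$ to \eqref{eq:general}. With $d=t^{-\alpha}$ we have $1\le 1/m\le t^{n\alpha}/v$, so $mf(1/m)\le\Ocal(t^{n\epsilon\alpha}(\ln t)^\nu)$. Since $n\epsilon\alpha+\alpha-1=-\alpha$, each term of \eqref{eq:general} is at most of the required order.
\end{proof}

\subsection{Solution of the update}

The next statement is not used above. It confirms that the algorithm is well defined, and that our reading of strong convexity costs no generality. The formula is that of \cite[Proposition~3]{krichene}; see also~\cite{alquier,negrea}. An elementary proof is in the Appendix.

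\begin{proposition}
\label{prop}
In Theorem~\ref{thm}, assume \eqref{eq:sc} only for densities bounded away from $0$ and $\infty$. Then \eqref{eq:update} has a unique solution, which is bounded and has the form $x^{(t)}=\phi(c-\eta_tL^{(t-1)})_+$ with $c\in\Rbb$. Moreover, \eqref{eq:growth} holds for every bounded $x\in\Xcal$.
\end{proposition}

The proofs above use \eqref{eq:growth} only when $x$ is an iterate or $1_A/m$. These densities are bounded, so Theorem~\ref{thm} and Corollary~\ref{cor} hold under the weaker assumption.

%==========================================================
\section{Entropy regularizers}
\label{sec:entropy}

Let $\phi(u)=e^{u-1}+\omega$ with $-\infty<\omega\le0$, so that $f(z)=\Ocal(z\ln z)$. For $x,y$ bounded away from $0$ and $\infty$, the left side of \eqref{eq:sc} is $(1-\omega)\int_S p\ln(p/q)\,d\lambda$, where $p=\frac{x-\omega}{1-\omega}$ and $q=\frac{y-\omega}{1-\omega}$ are probability densities. Pinsker's inequality, $\int_S p\ln(p/q)\,d\lambda\ge\frac12\|p-q\|_1^2$, gives $\sigma=\frac{1}{1-\omega}$ for the $L^1$ norm. For uniformly bounded losses, Corollary~\ref{cor} with $\epsilon=0$ and $\nu=1$ then recovers the rate $\Ocal(\sqrt{\ln t/t})$ of~\cite{hedge,krichene}.

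The entropy also shows that each change to the constant is needed.

\begin{example}
\label{ex}
\normalfont
Let $0<v\le\frac12$ and $S=[0,1-v]\cup[2,2+v]$. This set is $v$-uniformly fat, with $D(S)\le3$. Let every loss equal $1$ on the first interval and $0$ on the second. For $b\ge0$, take $\phi(u)=e^{u-1+b}$, so that
\[
f(z)=z\ln z-b(z-1),\qquad f(0)=b .
\]
For every $b$, the regularizer $\psi$ is the negative entropy, and $x^{(\tau)}$ is proportional to $e^{-\eta_\tau L^{(\tau-1)}}$. With the $L^1$ norm we may take $L=M=\sigma=1$.

Fix $\epsilon=1$, $\alpha=\frac13$, $t=10^6$ and $\theta\le1$. In each round $\tau\le t$, the second interval receives mass at most $ve^{\tau\eta_\tau}\le ve^{10^4\theta}$. In each case below this is at most $\frac12$, so $R^{(t)}/t\ge\frac12$. But if $\Gamma$ is replaced by a number at most $6$, the right side of \eqref{eq:main} is at most $(\frac34+3+6)/100<\frac12$.
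\begin{enumerate}
\item Take $b=0$, $C=1$, $\theta=1$ and $v=\frac12e^{-10^4}$. Then $Cv^{\epsilon}<1$, so $v^{-\epsilon}$ cannot be replaced by $v^\epsilon$.
\item Take $b=0$, $C=1$, $\theta=10^{-4}$ and $v=\frac16$. Then $Cv^{-\epsilon}=6$, so the factor $1/\theta$ cannot be dropped.
\item Take $C=\theta=10^{-4}$ and $v=\frac16$, and choose $b\ge1$ such that $\ln z\le Cz$ for all $z\ge b$. Then $f\le0$ on $[1,b]$ and $f(z)\le Cz^2$ for $z\ge b$, so the growth condition holds. Since $Cv^{-\epsilon}/\theta=6$, the term $f(0)_+$ cannot be dropped.
\end{enumerate}
\end{example}

%==========================================================
\section{Concluding Remarks}
\label{sec:conclusion}

We obtained Krichene's regret bound from an induction on the penalized regret $\Phi_t$, evaluated at the uniform density on one small set. Although the iterates live in an infinite-dimensional space, the induction only looks at the segment joining $x^{(t)}$ to $x$, and needs no completeness, reflexivity or conjugate duality.

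The geometry enters only through a set $A$ on which the final cumulative loss is nearly minimal. Any other lower bound on the measure of such a set can be substituted in the same way.

%==========================================================
\begin{thebibliography}{99}

\bibitem{alquier} P.~Alquier. Non-exponentially weighted aggregation: regret bounds for unbounded loss functions. In \emph{ICML}, 2021. arXiv:2009.03017.

\bibitem{audibert} J.-Y.~Audibert, S.~Bubeck and G.~Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39(1):31--45, 2014.

\bibitem{balandat} M.~Balandat, W.~Krichene, C.~Tomlin and A.~Bayen. Minimizing regret on reflexive Banach spaces and learning Nash equilibria in continuous zero-sum games. arXiv:1606.01261, 2016.

\bibitem{blum} A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35(3):193--205, 1999.

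\bibitem{hazan} E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem{heliou} A.~H\'eliou, M.~Martin, P.~Mertikopoulos and T.~Rahier. Online non-convex optimization with imperfect feedback. In \emph{NeurIPS}, 2020. arXiv:2010.08496.

\bibitem{joulani} P.~Joulani, A.~Gy\"orgy and C.~Szepesv\'ari. A modular analysis of adaptive (non-)convex optimization: optimism, composite objectives, and variational bounds. In \emph{ALT}, 2017. arXiv:1709.02726.

\bibitem{kalai} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem{krichene} W.~Krichene. Dual averaging on compactly-supported distributions and application to no-regret learning on a continuum. arXiv:1504.07720, 2015.

\bibitem{hedge} W.~Krichene, M.~Balandat, C.~Tomlin and A.~Bayen. The Hedge algorithm on a continuum. In \emph{ICML}, PMLR 37:824--832, 2015.

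\bibitem{mcmahan} H.~B.~McMahan. A survey of algorithms and analysis for adaptive online learning. \emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1403.3465.

\bibitem{negrea} J.~Negrea, B.~Bilodeau, N.~Campolongo, F.~Orabona and D.~M.~Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. In \emph{NeurIPS}, 2021. arXiv:2110.14804.

\bibitem{nesterov} Yu.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Mathematical Programming}, 120(1):221--259, 2009.

\bibitem{shikhman} Yu.~Nesterov and V.~Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. \emph{Journal of Optimization Theory and Applications}, 165:917--940, 2015.

\bibitem{orabona} F.~Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

\end{thebibliography}

%==========================================================
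\appendix
\section{Omitted proofs}

\subsection{Proof of Proposition~\ref{prop}}

Let $g=\eta_tL^{(t-1)}$, a bounded function, and write
\[
B(x,y)=\int_S\bigl(f(x)-f(y)-\phi^{-1}(y)(x-y)\bigr)\,d\lambda .
\]
For $x,y$ bounded away from $0$ and $\infty$, this is the left side of \eqref{eq:sc}.

\paragraph{Normalization.} We first find $c$ such that $\phi(c-g)_+$ is a bounded density. If $a=\infty$, the map $c\mapsto\int_S\phi(c-g)_+\,d\lambda$ is continuous, with limits $0$ and $\infty$, so it takes the value $1$.

If $a<\infty$, we claim that each loss $\ell$ is almost everywhere constant, so that $c=g+\phi^{-1}(1)$ works. Otherwise there is $\delta>0$ such that, for every small $m>0$, there are sets $A,A'$ of measure $m$ with $\inf_A\ell\ge\sup_{A'}\ell+\delta$. Consider the densities
\[
x=\frac12+\frac{1_A}{2m},\qquad y=\frac12+\frac{1_{A\cup A'}}{4m}.
\]
They satisfy $M\|x-y\|\ge\ip{\ell}{x-y}\ge\delta/4$. On the other hand, $f(z)/z\to a$ as $z\to\infty$, so as $m\to0$,
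\[
B(x,y)=mf\Bigl(\frac12+\frac1{2m}\Bigr)+mf\Bigl(\frac12\Bigr)-2mf\Bigl(\frac12+\frac1{4m}\Bigr)\longrightarrow\frac a2+0-\frac a2=0 .
\]
This contradicts \eqref{eq:sc}.

\paragraph{Optimality.} Let $y=\phi(c-g)_+$. Where $y>0$, we have $\phi^{-1}(y)=c-g$. Where $y=0$, which requires $\omega<0$, we have $\phi^{-1}(y)=\phi^{-1}(0)\ge c-g$. Thus $\phi^{-1}(y)$ is bounded, and $(\phi^{-1}(y)-c+g)(x-y)\ge0$ almost everywhere, for every $x\in\Xcal$. Integrating, and using $\int_S(x-y)\,d\lambda=0$, we get
\[
\eta_t\bigl(F_t(x)-F_t(y)\bigr)\ge B(x,y).
\]
By strict convexity of $f$, the right side is positive unless $x=y$. Hence $y$ is the unique minimizer of $F_t$.

\paragraph{Growth.} Let $x\in\Xcal$ be bounded. For $0<r<1$, the densities $x_r=(1-r)x+r$ and $y_r=(1-r)y+r$ are bounded away from $0$ and $\infty$, so
\[
B(x_r,y_r)\ge\frac\sigma2(1-r)^2\|x-y\|^2 .
\]
Since $\phi^{-1}(y_r)$ lies between $\phi^{-1}(y)$ and $\phi^{-1}(1)$, bounded convergence gives $B(x_r,y_r)\to B(x,y)$ as $r\to0$. This proves \eqref{eq:growth}. \qed

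\end{document}
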